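# Difficult Examples Hurt Contrastive Learning by a Harmonic Law: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Examples that resemble other classes are believed to hurt unsupervised contrastive learning. Zhang, Cui, Li and Wang support this belief by comparing upper bounds on the linear probing error. We determine the worst-case error itself, for every distribution of difficulty. Sort the examples by the fraction $q(u)$ of their similarity that goes to other classes, hardest first, and let $g$ be the spectral gap. Up to absolute constants in $g$ and $\varepsilon$, the worst-case error of spectral contrastive learning is the level $\varepsilon$ at which
$$\frac1\varepsilon\int_0^\varepsilon q(u)\,du+\int_\varepsilon^1\frac{q(u)}{u}\,du$$
crosses $g$. This holds for every $g\le 1/300$, every number of classes, and every feature dimension at least that number. The two terms also measure what the proposed remedies can achieve. Margins chosen without labels eliminate the second term, and no label-free method eliminates the first. Removing the difficult examples can correct $\Theta(1/g)$ times their own mass, but it can also raise the error from zero to nearly chance level.

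## 1 Introduction

Contrastive learning builds representations from unlabeled data by bringing augmented views of the same input together. Examples are not equally useful for this purpose, and many can be discarded at little cost (Joshi & Mirzasoleiman, 2023). Zhang et al. (2025) observe that discarding *difficult* examples, those similar to other classes, can even improve accuracy. They explain this with a block model of the similarity graph. In that model, difficult examples enlarge the error bound $4\delta/g+8\delta$ of HaoChen et al. (2021), where $\delta$ is the labeling error and $g$ is the spectral gap. Removal, margin tuning and temperature scaling can shrink the bound again.

A change in an upper bound need not reflect a change in the error. This bound also sees only the total cross-class similarity, whereas difficult examples are a concentration of that similarity on a few points. Sharper guarantees are known when *every* example has little cross-class similarity (Boedihardjo et al., 2021; HaoChen et al., 2022), but that assumption excludes difficult examples. We therefore ask:

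> *Given how difficulty is distributed over the examples, how large can the error be, and how much of it can a remedy remove?*

We answer in terms of the *difficulty profile*, the sorted list of the examples' cross-class similarity fractions. Our contributions are as follows.

- We prove an error bound for every profile, given by a harmonic sum of the sorted difficulties. It ranges from $O(\delta/g)$ for concentrated difficulty to $e^{-\Omega(g/\delta)}$ for evenly spread difficulty.
- We show that the bound is tight for **every** profile, even if the linear probe is replaced by an arbitrary classifier.
- We determine, again for every profile, the best worst-case error of any label-free method. Margin tuning attains it.
- We show that sample removal can give the largest possible gain, and that it can also destroy a perfect representation.

## 2 Difficult Examples Need Not Hurt: A Block Model Calculation

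The model of Zhang et al. (2025) has $r+1$ classes of $n$ examples, of which $n_d$ per class are difficult. Self-similarity is $1$ and same-class similarity is $\alpha$. Different-class similarity is $\gamma$ between two difficult examples and $\beta$ otherwise, where $0\le\beta<\gamma<\alpha<1$. With the definitions of Section 3.1, the error can be computed exactly.

**Proposition 2.1.** *If $0<n_d<n$ and the feature dimension is $k\ge r+2$, every minimizer of the spectral contrastive loss has linear probing error zero on the block labels.*

Thus the change in the bounds for this model does not correspond to misclassified examples. To see real harm, we keep the notion of difficulty and drop the block symmetry.

## 3 Theoretical Characterization of How Much Difficult Examples Hurt

Section 3.1 fixes the setting, Section 3.2 defines the profile, and Section 3.3 states the matching bounds. Proofs are in Appendix B.

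### 3.1 Preliminaries

**Similarity graph.** Let $\mathcal X$ be a finite set with labels $y:\mathcal X\to\{0,\dots,r\}$, where $r\ge1$. The weights $w_{xx'}\ge0$ are symmetric and sum to one. The *mass* of $x$ is $w_x=\sum_{x'}w_{xx'}>0$, and $w(S)=\sum_{x\in S}w_x$. The graph is an *augmentation graph* if $w_{xx'}=\mathbb E_{\bar x}[\mathcal A(x|\bar x)\mathcal A(x'|\bar x)]$ for some natural data distribution and augmentation $\mathcal A$. Our upper bounds hold for all similarity graphs, and our lower bounds use augmentation graphs.

**Notations.** Put $(P\phi)(x)=\sum_{x'}w_{xx'}\phi(x')/w_x$ and $L=I-P$. Both are self-adjoint for $\langle\phi,\psi\rangle=\sum_xw_x\,\phi(x)\cdot\psi(x)$. We write $\|\cdot\|$ for the associated norm and $|\cdot|$ for the Euclidean norm. The eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$ of $P$ are those of the normalized adjacency matrix.

**Contrastive loss.** Let $k<|\mathcal X|$. A *minimizer* is a global minimizer, over all $f:\mathcal X\to\mathbb R^k$, of
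$$\mathcal L(f)=-2\sum_{x,x'}w_{xx'}f(x)^\top f(x')+\sum_{x,x'}w_xw_{x'}\big(f(x)^\top f(x')\big)^2 .$$

**Linear probing error.** With ties going to the smallest index, define
$$\mathcal E(f)=\min_B\ w\big(\{x:\arg\max\nolimits_c(Bf(x))_c\ne y(x)\}\big).$$
If $y(x)$ differs from the label of the natural example with probability $\delta$, the error on natural labels is at most $\mathcal E(f)+\delta$. Our lower bounds transfer to natural labels with a factor $1/2$ (Lemma B.2).

Fix $g\in(0,1]$. A set $U\subseteq\mathcal X$ is *$g$-connected* if every function $\phi$ satisfies
$$Q_U(\phi):=\frac12\sum_{x,x'\in U}w_{xx'}|\phi(x)-\phi(x')|^2\ \ge\ g\min_c\sum_{x\in U}w_x|\phi(x)-c|^2 .$$

**Assumption 3.1 (Spectral gap).** $\lambda_{k+1}\le1-g$.

**Assumption 3.2 (Connected classes).** Every class is $g$-connected, and $k\ge r+1$.

Assumption 3.2 implies Assumption 3.1, because it gives $\langle\phi,L\phi\rangle\ge g\|\phi\|^2$ whenever $\phi$ has mean zero on each class.

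### 3.2 Modeling of Difficulty

The *difficulty* of an example is
$$\ell(x)=\frac1{w_x}\sum_{x':\,y(x')\ne y(x)}w_{xx'} .$$
In an augmentation graph its mean is at most $2\delta$. In the block model it takes two values, one for easy and one for difficult examples.

The *profile* of the graph is the decreasing rearrangement
$$q(u)=\min\{t\ge0:\ w(\ell>t)\le u\},\qquad 0<u\le1 .$$
For any non-increasing $q:(0,1]\to[0,1]$ and any $\varepsilon\in(0,1]$, define
$$D(\varepsilon)=\frac1\varepsilon\int_0^\varepsilon q(u)\,du,\qquad R(\varepsilon)=\int_\varepsilon^1\frac{q(u)}u\,du,\qquad \Psi(\varepsilon)=D(\varepsilon)+R(\varepsilon).$$
All three are non-increasing in $\varepsilon$ and monotone in $q$. The term $D(\varepsilon)$ is the mean difficulty of the hardest $\varepsilon$ fraction, and $R(\varepsilon)$ collects the remaining examples. For $N$ equally weighted examples with $\ell_{(1)}\ge\dots\ge\ell_{(N)}$, the value $\Psi(m/N)$ is within a factor two of the harmonic sum $\sum_i\ell_{(i)}/\max\{i,m\}$.

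### 3.3 Matching Error Bounds for Every Profile

**Theorem 3.3 (Upper bound).** *Suppose Assumption 3.1 holds and the profile is at most $q$. If $\Psi(\varepsilon)\le g/8$, then every minimizer has $\mathcal E(f)<\varepsilon$.*

**Corollary 3.4.** *Under Assumption 3.1, every minimizer satisfies*
$$\mathcal E(f)\le(8p/g)^p\,\mathbb E[\ell^p]\quad\text{for all }p\ge1,\qquad\text{and}\qquad \mathcal E(f)\le\exp\Big(1-\frac g{8\max_x\ell(x)}\Big).$$

**Theorem 3.5 (Lower bound).** *Let $q:(0,1]\to[0,1]$ be non-increasing, $g\le1/300$ and $k\ge r+1$. If $\Psi(\varepsilon)>250g$, there is a class-balanced augmentation graph that satisfies Assumption 3.2, has profile at most $q$, and on which every minimizer has*
$$\mathcal E(f)\ge\varepsilon/2000 .$$
*The same bound holds for every classifier, linear or not, applied to $f(x)$.*

**Discussions.** Let $\varepsilon_\Psi(t)=\inf\{\varepsilon:\Psi(\varepsilon)\le t\}$, with $\inf\emptyset=1$. For $g\le 1/300$ and $k\ge r+1$, the theorems give
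$$\frac{\varepsilon_\Psi(250g)}{2000}\ \le\ \sup\mathcal E(f)\ \le\ \varepsilon_\Psi(g/8),$$
where the supremum is over graphs of profile at most $q$, under either assumption. Only the absolute constants can be improved.

The case $p=1$ of Corollary 3.4 recovers the order $\delta/g$ of the bound used by Zhang et al. (2025). That order is optimal when the cross-class similarity is carried by examples of difficulty well above $g$. When the same amount is spread evenly, the error is exponentially small. The spectral gap is therefore the scale that separates easy examples from difficult ones.

The two terms of $\Psi$ correspond to two mechanisms. For $D$, a few difficult examples tie a much larger group of easy examples to the wrong class. For $R$, a class contains a chain of ever rarer subpopulations. Each has only slight cross-class similarity, but the resulting shifts of the features add up along the chain.

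## 4 Theoretical Characterization of the Limits of the Remedies

The analysis of Zhang et al. (2025) assumes that the difficult cross-class pairs are known, while their algorithm selects pairs without labels. Sections 4.1 and 4.2 treat the first setting, and Section 4.3 treats the second.

### 4.1 Removing Difficult Samples

Here *removal* deletes the examples with $\ell(x)>1/10$, and then trains and evaluates on the renormalized induced graph.

**Theorem 4.1.** *Let $g\le1/300$. There are class-balanced augmentation graphs satisfying Assumption 3.2 with the following properties.*

*(a) Let $k\ge r+1$ and $0<\rho\le200g$. The examples of positive difficulty have mass at most $\rho$. Yet every classifier on every minimizer misclassifies examples of difficulty zero with total mass at least $\rho/(2500g)$. After removal, every minimizer has error zero.*

*(b) Let $r=1$, $k\ge2$ and $0<\rho\le1/50$. Every minimizer has error zero. Removal deletes mass $\rho$, and afterwards every minimizer has error at least $1/2-2\rho$.*

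Part (a) confirms, for the true error, that difficult examples can harm easy ones. The factor $1/g$ is optimal, since Corollary 3.4 bounds the error by $8\rho/g$. Part (b) arises because a difficult example may be the only link between a subpopulation and its own class.

### 4.2 Margin Tuning

The margin loss replaces $(f(x)^\top f(x'))^2$ in $\mathcal L$ by $(f(x)^\top f(x')+m_{xx'})^2$. Expanding the square shows that, up to a constant, this replaces $w_{xx'}$ by $w_{xx'}-w_xw_{x'}m_{xx'}$ in the first term (Zhang et al., 2025, Theorem 4.2).

To *cut* a symmetric set $C$ of pairs of distinct examples, set
$$m_{xx'}=\frac{w_{xx'}}{w_xw_{x'}}\ \text{ for }(x,x')\in C,\qquad m_{xx}=-\frac1{w_x^2}\sum_{x':(x,x')\in C}w_{xx'},$$
and let all other margins be zero. This turns the edges of $C$ into loops and preserves all masses.

**Theorem 4.2.** *Suppose Assumption 3.2 holds and the profile is at most $q$. Fix $\theta\ge0$, and cut every cross-class pair containing an example with $\ell(x)>\theta$. Then Theorems 3.3 and 3.5 hold for the margin loss, with $\Psi$ computed from $\min\{q,\theta\}$.*

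Margin tuning thus truncates the profile and never worsens the guarantee. On the graph of Theorem 4.1(b), with $\theta=1/10$, it keeps the error at zero. Its advantage over removal exists already at the population level, where sample size plays no role.

### 4.3 Remedies without Labels

A *label-free method* sees the unlabeled data and outputs a map $f:\mathcal X\to\mathbb R^k$, possibly at random. This covers every loss, including InfoNCE, combined with any similarity-based rule for removal, margins or temperatures. The error is measured on all of $\mathcal X$.

**Theorem 4.3.** *(a) There is a rule for choosing margins from the unlabeled graph with the following guarantee. If Assumption 3.2 holds, the profile is at most $q$, and $D(\varepsilon)<g/2$, then every minimizer of the margin loss has $\mathcal E(f)<\varepsilon$.*

*(b) Let $q:(0,1]\to[0,1]$ be non-increasing, $g\le1/300$, $k\ge r+1$ and $D(\varepsilon)>200g$. There are an augmentation graph and a random labeling such that every $f:\mathcal X\to\mathbb R^k$ has*
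$$\mathbb E_y\,\mathcal E(f)\ge\varepsilon/25 .$$
*Each labeling in the support is class-balanced, satisfies Assumption 3.2, and has profile at most $q$.*

Ordinary training is governed by $D+R$, and the best label-free method is governed by $D$. So $R$ is the part of the worst-case error that can be repaired without labels. The rule in (a) uses exhaustive search, and we make no claim about its efficiency.

## 5 Worked Profiles

The table lists worst-case errors under Assumption 3.2 with $g\le1/300$. In the first two rows, $q=0$ on $(\rho,1]$.

| Profile $q(u)$ | Range | Ordinary training | Best label-free method |
|---|---|---|---|
| $\sigma$ on $(0,\rho]$ | $\sigma\ge201g$ | $\Theta(\min\{1,\rho\sigma/g\})$ | $\Theta(\min\{1,\rho\sigma/g\})$ |
| $\sigma$ on $(0,\rho]$ | $\sigma\le g/100$ | $\rho\,e^{-\Theta(g/\sigma)}$ | $0$ |
| $\min\{1,\sigma u^{-1/p}\}$, $p>1$ | $\sigma\le g/100$ | $\Theta_p((\sigma/g)^p)$ | $\Theta_p((\sigma/g)^p)$ |
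| $\min\{1,\sigma\ln(1/u)\}$ | $\sigma\le g/100$ | $e^{-\Theta(\sqrt{g/\sigma})}$ | $e^{-\Theta(g/\sigma)}$ |

The entries follow from Theorems 3.3, 3.5 and 4.3 by substitution.

- For a step profile, $D=\sigma\min\{1,\rho/\varepsilon\}$ and $R=\sigma\max\{0,\ln(\rho/\varepsilon)\}$.
- In the third row, $D$ and $\Psi$ are $\Theta_p(\sigma\varepsilon^{-1/p})$ wherever $q(\varepsilon)<1$.
- In the last row, put $t=\ln(1/\varepsilon)$. Wherever $q(\varepsilon)<1$, we have $\sigma t\le D\le\sigma(1+t)$ and $R=\sigma t^2/2$.

In the last two rows, bounds based on the maximum difficulty are vacuous, and bounds based on the mean give only order $\sigma/g$.

## 6 Conclusion

The harm that difficult examples can do to spectral contrastive learning is determined by a harmonic sum of their sorted difficulties. One part of this sum can be removed without labels, and the other cannot. Our results concern population minimizers, and we have not optimized the constants. We leave open an efficient version of Theorem 4.3(a) and the exact law for temperatures chosen with labels.

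## A Related Works

**Bounds from the mean difficulty.** HaoChen et al. (2021) bound the probing error by the total cross-class weight divided by the gap, in the spirit of the structure theorem of Peng et al. (2015). Zhang et al. (2025) apply this bound to difficult examples. We use the same energy argument for the edges that touch the hardest $\varepsilon$ fraction.

**Bounds from the maximum difficulty.** HaoChen et al. (2022, Lemma D.1) obtain an error quadratic in $\max\ell$. Under further assumptions they also obtain exponentially small transfer error, using probes built from powers of the adjacency matrix.

Boedihardjo et al. (2021) study the unnormalized Laplacian on $N$ vertices. They prove exact recovery when the maximum cross-cluster degree is at most of order $1/\ln N$ times the internal gap, with constants depending on the number and balance of the clusters. They also show that a ratio of $1/2$ makes the planted partition a minimum ratio cut. These are the closest precursors of Theorems 3.3 and 4.3(a), and they correspond to constant profiles. On the hypercube, Gopalan et al. (2016) prove exponential spectral tails from bounded sensitivity.

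Smoothing the labels by a random walk is therefore not new. Our upper bound uses a different smoothing time for each level of difficulty, which makes it tight for all profiles. The form of $\Psi$ was suggested by the rearrangement estimates of Talenti (1976).

**Lower bounds.** Saunshi et al. (2022) show that guarantees ignoring the function class become vacuous for nearly disjoint augmentations. Our graphs instead have a prescribed gap and profile. The use of mirror symmetry to analyze bad spectral partitions goes back to Guattery & Miller (1998). The counting step in Theorem 4.3(b) is of the kind used by Ben-David et al. (2002).

## B Proofs

We use one known fact. The loss $\mathcal L$ equals $\|\bar A-FF^\top\|_F^2$ up to a constant, where $\bar A$ is the normalized adjacency matrix and $F$ has rows $\sqrt{w_x}f(x)$ (HaoChen et al., 2021). The Eckart–Young theorem for positive semidefinite approximation then gives the following.

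**Lemma B.1.** *The span of the coordinates of any minimizer contains every eigenfunction of $P$ with eigenvalue greater than $\max\{\lambda_{k+1},0\}$. It is contained in the sum of the eigenspaces with eigenvalue at least $\lambda_k$.*

We also use two elementary properties of the profile $q$ of a graph:
$$q(u)>t\iff w(\ell>t)>u,\qquad\qquad\sum_{x\in S}w_x\ell(x)\le\int_0^{w(S)}q(u)\,du.\tag{1}$$

### B.1 Proof Related to Section 2

**Proof of Proposition 2.1.** Let $n_e=n-n_d$, and let $c_e\le c_d$ be the row sums of the similarity matrix at easy and difficult examples. Split $\mathcal X$ into $2(r+1)$ cells by class and by type (easy or difficult). The functions on $\mathcal X$ decompose into three $P$-invariant subspaces.

On functions with zero sum on each cell, the eigenvalues are at most $(1-\alpha)/c_e$. Functions of the type alone form a subspace of dimension two. The third subspace is spanned by the products $\nu(y(x))\,v(\mathrm{type}(x))$ with $\sum_c\nu(c)=0$. There $P$ acts on $v$ by
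$$\begin{pmatrix}\big(1-\alpha+n_e(\alpha-\beta)\big)/c_e& n_d(\alpha-\beta)/c_e\\ n_e(\alpha-\beta)/c_d&\big(1-\alpha+n_d(\alpha-\gamma)\big)/c_d\end{pmatrix}.$$
This matrix has positive entries. It therefore has a simple top eigenvalue $\lambda^*>(1-\alpha)/c_e$, with a positive eigenvector $v^*$.

At most $r+2$ eigenvalues of $P$ are at least $\lambda^*$. By Lemma B.1, the scores
$$\Big(\mathbf 1[y(x)=c]-\frac1{r+1}\Big)v^*(\mathrm{type}(x))$$
are linear in $f(x)$. Only the correct class has a positive score. ∎

### B.2 Proofs Related to Section 3.3: Upper Bounds

**Proof of Theorem 3.3.** By monotonicity we may assume that $q$ is the profile of the graph. Write $D=D(\varepsilon)$ and $R=R(\varepsilon)$, and let $Y(x)\in\mathbb R^{r+1}$ be the one-hot label. Operators act coordinatewise.

Let $\Pi$ project onto the eigenfunctions of $L$ with eigenvalue below $g$. By Lemma B.1, every function in the range of $\Pi$ is linear in $f$. Let $G$ equal $L^{-1}$ on the range of $I-\Pi$ and zero on the range of $\Pi$. For all $T\ge0$,
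$$GL=I-\Pi,\qquad G=(I-\Pi)\int_0^Te^{-sL}ds+e^{-TL}G,\qquad\|e^{-TL}G\|\le\frac{e^{-gT}}g.\tag{2}$$
We will write $Y$ as the sum of a linear function of $f$, a uniformly small term, and terms of small norm.

*Step 1: splitting by difficulty.* Let $\theta=q(\varepsilon)\le D$ and $S=\{\ell>\theta\}$, so that $w(S)\le\varepsilon$. Write $L=L'+L''$, where
$$(L'\phi)(x)=\frac1{w_x}\sum_{x':\ \{x,x'\}\cap S\ne\emptyset}w_{xx'}\big(\phi(x)-\phi(x')\big).$$
Both $L'$ and $L''$ are self-adjoint and positive semidefinite. The function $\xi=L''Y$ vanishes on $S$ and satisfies $|\xi(x)|\le\sqrt2\,\ell(x)$.

For $0\le t<\theta$, put $m(t)=w(\ell>t)$, which exceeds $\varepsilon$ by (1). Let $\xi_t(x)=\xi(x)/\ell(x)$ if $\ell(x)>t$, and $\xi_t(x)=0$ otherwise. Then
$$\xi=\int_0^\theta\xi_t\,dt,\qquad|\xi_t(x)|\le\sqrt2,\qquad\|\xi_t\|\le\sqrt{2m(t)} .$$
Choose the smoothing times $T(t)=\frac1{2g}\ln\frac{m(t)}\varepsilon$, and define
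$$a=\int_0^\theta\!\!\int_0^{T(t)}e^{-sL}\xi_t\,ds\,dt,\qquad b_1=\int_0^\theta e^{-T(t)L}G\xi_t\,dt,\qquad b_2=GL'Y .$$
By (2), $(I-\Pi)Y=(I-\Pi)a+b_1+b_2$. Hence
$$h:=Y-a-b_1-b_2=\Pi(Y-a)$$
is linear in $f$. We use $h$ as the probe.

*Step 2: the uniformly small term.* The matrix $e^{-sL}=e^{-s}\sum_js^jP^j/j!$ is stochastic, so $|e^{-sL}\xi_t|\le\sqrt2$ pointwise. By (1) and Fubini's theorem,
$$\int_0^\theta\ln\frac{m(t)}\varepsilon\,dt=\int_\varepsilon^1\int_0^\theta\mathbf 1[t<q(u)]\,dt\,\frac{du}u=R .$$
Therefore $|a(x)|\le R/(\sqrt2\,g)$ for every $x$.

*Step 3: the terms of small norm.* By (2) and the choice of $T(t)$,
$$\|b_1\|\le\int_0^\theta\frac1g\sqrt{\frac\varepsilon{m(t)}}\sqrt{2m(t)}\,dt\le\sqrt{2\varepsilon}\,\frac Dg .$$
Next, $\langle Y,L'Y\rangle$ is the weight of the ordered cross-class pairs that meet $S$. By (1), it is at most $2\varepsilon D$. Since $\Pi b_2=0$ and $L'\preceq L$, the Cauchy–Schwarz inequality gives
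$$\langle b_2,Lb_2\rangle=\langle b_2,L'Y\rangle\le\langle b_2,Lb_2\rangle^{1/2}(2\varepsilon D)^{1/2}.$$
Thus $g\|b_2\|^2\le\langle b_2,Lb_2\rangle\le2\varepsilon D$.

*Step 4: the error.* If $h$ misclassifies $x$, then $|Y(x)-h(x)|\ge1/\sqrt2$. By Step 2, this forces $|b_1(x)+b_2(x)|\ge(1-R/g)/\sqrt2$. Markov's inequality and Step 3 yield
$$\mathcal E(f)\le\varepsilon\left(\frac{2\sqrt{D/g}+2D/g}{1-R/g}\right)^2 .$$
Since $D+R\le g/8$, we have $2\sqrt{D/g}+2D/g+R/g\le1/\sqrt2+1/4<1$. Hence $\mathcal E(f)<\varepsilon$. ∎

**Proof of Corollary 3.4.** Let $q$ be the profile and $\sigma_p=(\mathbb E\,\ell^p)^{1/p}$. Hölder's inequality gives
$$\Psi(\varepsilon)=\int_0^1\frac{q(u)}{\max\{u,\varepsilon\}}\,du\le p\,\sigma_p\,\varepsilon^{-1/p}.$$
Also $\Psi(\varepsilon)\le(1+\ln(1/\varepsilon))\max\ell$. In each case, choose $\varepsilon$ so that the right side equals $g/8$. If this $\varepsilon$ exceeds one, the claim is trivial. If $\ell\equiv0$, Theorem 3.3 applies to every $\varepsilon$. ∎

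### B.3 Proofs Related to Section 3.3: Lower Bound

Throughout this section, $g\le1/300$. We specify a graph by its masses and its weights between distinct vertices, and let the loops take the remaining weight. The *exit rate* of $x$ is $\sum_{x'\ne x}w_{xx'}/w_x$.

**Lemma B.2 (Realization).** *A graph with exit rates at most $1/2$ is an augmentation graph, with labeling error $\mathbb E\,\ell$. If also $\ell\le1/4$, the error of any classifier on natural labels is at least half its error on $y$.*

**Proof.** For each edge $\{x,x'\}$, create a natural example of probability $4w_{xx'}$ whose view is uniform on $\{x,x'\}$. Give it the label of either endpoint. For each $x$, create a natural example of probability $w_x-2\sum_{x'\ne x}w_{xx'}\ge0$, with the single view $x$ and label $y(x)$. This reproduces all masses and weights.

Each cross-class edge contributes $2w_{xx'}$ to the labeling error, for a total of $\mathbb E\,\ell$. Given the view $x$, the natural label is $y(x)$ with probability at least $1-2\ell(x)$. ∎

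A *base graph* has two $2g$-connected classes of mass $1/2$, exit rates at most $1/2-g$, and $\ell\le1/4$. Its operator $L$ has at most two eigenvalues below $2g$. Two vertices are *twins* if they have equal masses and opposite labels, and every eigenfunction with eigenvalue below $2g$ agrees on them.

**Lemma B.3 (Lifting).** *Suppose a base graph has profile at most $q$ and contains disjoint pairs of twins of total mass $2m$. For every $r\ge1$ and $k\ge r+1$, there is a class-balanced augmentation graph that satisfies Assumption 3.2, has profile at most $q$, and on which every classifier applied to any minimizer has error at least $2m/3$.*

**Proof.** Take $\lfloor(r+1)/2\rfloor$ disjoint copies of the base graph, each scaled to mass $2/(r+1)$ and given its own two labels. If one class remains, let it be an isolated vertex of mass $1/(r+1)$. The copies have total mass at least $2/3$, and the profile does not increase. Call this graph $\mathcal G_1$ and its operator $L_1$.

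Replace each vertex $x$ by vertices $(x,z)$, $z\in\{1,\dots,k\}$, with mass $w_x/k$ and label $y(x)$. Join $(x,z)$ to $(x',z)$ with weight $w_{xx'}/k$, and to $(x,z')$ with weight $gw_x/k^2$. Difficulties are unchanged and exit rates are at most $1/2$, so Lemma B.2 applies. The new operator is
$$L=L_1\otimes I+I\otimes g\big(I-\tfrac1k\mathbf 1\mathbf 1^\top\big).$$
The within-class operators have the same product form, so every class is $g$-connected.

Functions of $z$ alone give $k$ eigenvalues of $L$ that are at most $g$. By Lemma B.1, each coordinate of a minimizer is then a combination of products $\phi(x)\chi(z)$, where $\phi$ is an eigenfunction of $L_1$ with eigenvalue at most $g$. Thus $f(x,z)=f(x',z)$ whenever $x,x'$ are twins. Every classifier errs on at least one vertex of each such pair. ∎

We now build one base graph for each term of $\Psi$.

**Lemma B.4 (Satellites).** *Suppose $D(\varepsilon)>200g$, and let $M$ be even. There is an unlabeled graph with vertices $s_1,\dots,s_M$ of mass $\varepsilon/(4M)$ each and the following property. Every $\eta\in\{\pm1\}^M$ with $\sum_i\eta_i=0$ extends to a labeling with $y(s_i)=\eta_i$ that makes it a base graph of profile at most $q$. All $s_i$ have difficulty zero, and any two with opposite labels are twins.*

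**Proof.** Put $q_j=q(j\varepsilon/J)$ for $1\le j\le J$, with $J$ so large that $\sum_jq_j\ge200gJ$. This is possible because $\frac1J\sum_j q_j\to D(\varepsilon)$. Let $\omega=\varepsilon/(8JM)$.

*The graph.* Besides the *satellites* $s_i$, there are two *cores* $o^+$ and $o^-$. Join every satellite to each core by $J$ internally disjoint paths of three edges. On the $j$th path, the weights are
$$\omega/5,\qquad \omega q_j/5,\qquad \omega/5 .$$
The two interior vertices, called *ports*, have mass $\omega$ each. The *owner* of a port is the satellite or core adjacent to it.

Satellites have total mass $\varepsilon/4$ and ports have total mass $\varepsilon/2$. The cores share the rest equally, so each has mass at least $1/8$. Exit rates are at most $2/5$ at ports and at most $1/5$ elsewhere.

*The profile.* Label $o^\pm$ by $\pm1$, each $s_i$ by $\eta_i$, and each port like its owner. The classes are balanced. The only cross-class edges are the middle edges of the paths from a satellite to the core of opposite label. For each $j$, their endpoints have difficulty $q_j/5$ and total mass $\varepsilon/(4J)$. If $q_j/5>q(u)$, then $j<uJ/\varepsilon$. Hence $w(\ell>q(u))\le u$ for all $u$, so the profile is at most $q$.

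*Connectivity.* Let $U$ be a class, and let $\phi$ vanish at its core. For $s_i\in U$, the $j$th path from $s_i$ to this core contributes at least $(\omega q_j/15)\phi(s_i)^2$ to $Q_U(\phi)$, by Cauchy–Schwarz. Summing gives
$$Q_U(\phi)\ge\frac{5g\varepsilon}{3M}\sum_{s_i\in U}\phi(s_i)^2 .$$
A port $x$ with owner $x'$ satisfies
$$\omega\phi(x)^2\le2\omega\phi(x')^2+10\cdot\frac\omega5\big(\phi(x)-\phi(x')\big)^2 .$$
Each satellite owns ports of total mass $\varepsilon/(4M)$. Therefore
$$\sum_{x\in U}w_x\phi(x)^2\le\frac{3\varepsilon}{4M}\sum_{s_i\in U}\phi(s_i)^2+10\,Q_U(\phi)\le\Big(\frac9{20g}+10\Big)Q_U(\phi)\le\frac{Q_U(\phi)}{2g}.\tag{3}$$
Applying this to an arbitrary function minus its value at the core shows that $U$ is $2g$-connected.

*Twins.* Exchanging two satellites together with their paths is an automorphism $\iota$ of the unlabeled graph. Suppose $L\phi=\mu\phi$ with $\mu<2g$. Then $\psi=\phi-\phi\circ\iota$ satisfies $L\psi=\mu\psi$ and vanishes at both cores. By (3), $\mu\|\psi\|^2\ge2g\|\psi\|^2$, so $\psi=0$. ∎

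**Lemma B.5 (Chain).** *If $R(\varepsilon)\ge50g$, there is a base graph of profile at most $q$ containing two twins of mass at least $\varepsilon/1024$ each.*

**Proof.** The hypothesis forces $\varepsilon<1$. Put $J=\lceil\log_2(1/\varepsilon)\rceil$ and $b=24g$. Since $q$ is non-increasing,
$$\sum_{j=1}^Jq(2^{-j})\ge\frac{R(\varepsilon)}{\ln2}\ge3b .$$
For $1\le j\le J$, define
$$\pi_j=2^{-j-9},\qquad\ell_j=\frac{3b\,q(2^{-j})}{\sum_{i=1}^Jq(2^{-i})}\le q(2^{-j}).$$
The $\ell_j$ are non-decreasing and sum to $3b$, while the $\pi_j$ decrease. Chebyshev's sum inequality gives
$$\sum_j\pi_j\ell_j\le\frac{3b}{512J}.\tag{4}$$

*The graph.* The two classes are mirror copies. Each has vertices $p_j$ and $a_j$ of mass $\pi_j$ for $1\le j\le J$, and a core $p_0$ of mass $1/2-2\sum_j\pi_j\ge1/4$. For a parameter $s\in[0,1]$, the edges are:

- $p_{j-1}p_j$ within each class, of weight $b\pi_j$;
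- $p_0a_j$ within each class, of weight $3b\pi_j$;
- from $p_j$ in each class to $a_j$ in the other class, of weight $s\ell_j\pi_j$.

Exit rates are at most $6b=144g\le1/2-g$. The cores have difficulty zero, and $p_j,a_j$ have difficulty $s\ell_j\le72g<1/4$. If $s\ell_j>q(u)$, then $2^{-j}<u$. The vertices with such indices have total mass at most $4\sum_{2^{-j}<u}\pi_j\le u$. Thus the profile is at most $q$.

*Connectivity.* Let $\phi$ be a function on one class $U$ with $\phi(p_0)=0$. Put
$$A^2=\sum_j\pi_j\phi(p_j)^2,\qquad E^2=\sum_j\pi_j\big(\phi(p_j)-\phi(p_{j-1})\big)^2 .$$
The triangle inequality and $\pi_{j+1}=\pi_j/2$ give $A\le E+A/\sqrt2$, so $A^2\le12E^2$. Hence
$$Q_U(\phi)=bE^2+3b\sum_j\pi_j\phi(a_j)^2\ge2g\sum_{x\in U}w_x\phi(x)^2 .$$
We therefore have a base graph for every $s$.

*The odd eigenfunction.* Consider functions that change sign under the mirror symmetry, and identify them with their restrictions to one class. On them, $L$ acts as $L_{\rm in}+sN$. Here $L_{\rm in}$ is the operator of the within-class edges, and
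$$(N\phi)(p_0)=0,\qquad(N\phi)(p_j)=(N\phi)(a_j)=\ell_j\big(\phi(p_j)+\phi(a_j)\big).$$
Since $N\succeq0$, the second eigenvalue of $L_{\rm in}+sN$ is at least $2g$. Testing with the constant function and using (4), its smallest eigenvalue satisfies
$$0\le\mu_s\le8\sum_j\pi_j\ell_j\le\frac{3b}{64J}<2g .\tag{5}$$
This eigenvalue is therefore simple. Its unit eigenfunction $\phi_s$ can be chosen continuously in $s$, with $\phi_0$ a positive constant.

*The function $\phi_1$ is not everywhere positive.* Suppose it is, and rescale it to a function $\phi$ with $\phi(p_0)=1$. Put $z_j=\phi(p_j)+\phi(a_j)$ and $K=\max_{0\le j\le J}\phi(p_j)$. The eigenvalue equation at $a_j$ reads
$$3b\big(\phi(a_j)-1\big)+\ell_jz_j=\mu_1\phi(a_j)\ge0 .$$
Since $\phi(a_j)\le z_j$ and $\ell_j\le3b$, we get $z_j\ge1/2$.

Now multiply the equation at $p_i$ by $\pi_i$ and sum over $i\ge j$. The interior chain edges cancel, leaving
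$$b\pi_j\big(\phi(p_j)-\phi(p_{j-1})\big)=\sum_{i\ge j}\pi_i\big(\mu_1\phi(p_i)-\ell_iz_i\big)\le2\pi_j\mu_1K-\frac{\pi_j\ell_j}2 .$$
Dividing by $b\pi_j$, summing, and using (5), we obtain
$$\phi(p_j)\le1+\frac{3K}{32}-\frac1{2b}\sum_{i\le j}\ell_i\qquad(0\le j\le J).$$
This first gives $K\le32/29$. It then gives $\phi(p_J)\le32/29-3/2<0$, a contradiction.

*Twins.* By continuity of $\min_x\phi_s(x)$, there are $s\in(0,1]$ and a vertex $x$ with $\phi_s(x)=0$. Fix this $s$. The eigenfunctions of $L$ with eigenvalue below $2g$ lie in the span of the constant function and the odd extension of $\phi_s$. Both agree on the two copies of $x$. These copies are twins, each of mass at least $\pi_J\ge\varepsilon/1024$. ∎

**Proof of Theorem 3.5.** If $\Psi(\varepsilon)>250g$, then $D(\varepsilon)>200g$ or $R(\varepsilon)\ge50g$. In the first case, pair the satellites of Lemma B.4 and apply Lemma B.3 with $m=\varepsilon/8$. The error is at least $\varepsilon/12$. In the second case, Lemmas B.5 and B.3 give error at least $\varepsilon/1536$. ∎

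### B.4 Proofs Related to Section 4

**Proof of Theorem 4.1.** (a) Let $q=1$ on $(0,\rho]$ and $q=0$ elsewhere, and put $\varepsilon=\rho/(201g)$. Then $\rho\le\varepsilon<1$ and $D(\varepsilon)=201g$. Lemmas B.4 and B.3 give error at least $\varepsilon/12\ge\rho/(2500g)$ on copies of satellites, which have difficulty zero.

The examples of positive difficulty have difficulty $1/5$ and total mass at most $\rho$. In the base graph they are ports that are leaves within their own class. After their removal, the connected components are exactly the classes. By Lemma B.1, the class indicators are then linear in $f$.

(b) Each of two mirror classes has a core $o$ of mass $1/2-\rho$, together with *hubs* $h_1,\dots,h_k$ and vertices $s_1,\dots,s_k$, each of mass $\omega=\rho/(2k)$. Give weight $\omega/6$ to the edges $oh_i$ and $h_is_i$, and to the edge between the two copies of $h_i$. Join the two cores with weight $\rho(1/2-\rho)$. Exit rates are at most $1/2$. The difficulties are $1/6$ at hubs, $\rho$ at cores, and zero elsewhere.

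If $\phi(o)=0$, then
$$\phi(h_i)^2+\phi(s_i)^2\le3\phi(h_i)^2+2\big(\phi(s_i)-\phi(h_i)\big)^2 .$$
So each class is $\frac1{18}$-connected, and $\lambda_{k+1}\le1-\frac1{18}$.

On odd functions, $L$ acts as $L_{\rm in}+2\,\mathrm{diag}(\ell)$. By the Perron–Frobenius theorem, the lowest eigenfunction of this operator is strictly positive. Its eigenvalue is at most $2\,\mathbb E\ell\le7\rho/3<1/18$. By Lemma B.1, its odd extension is linear in $f$, and the sign of that extension classifies perfectly. The same argument applies after cutting the edges between hubs, which proves the claim following Theorem 4.2.

Removal deletes exactly the hubs, which have mass $\rho$. It leaves $2k+1$ components, so $\lambda_k=1$. By Lemma B.1, every minimizer is constant on each component. The two cores share a component, and each has mass at least $1/2-\rho-\rho/12$ after renormalization. One of them is misclassified. ∎

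**Proof of Theorem 4.2.** Cutting preserves the masses and the within-class forms $Q_U$, so Assumption 3.2 still holds. The new difficulty of each $x$ is at most $\min\{\ell(x),\theta\}$. Theorem 3.3 therefore applies with $\min\{q,\theta\}$.

Conversely, the graph given by Theorem 3.5 for $\min\{q,\theta\}$ has no example of difficulty above $\theta$. Nothing is cut, so its lower bound is unchanged. ∎

**Proof of Theorem 4.3.** (a) Among all partitions of $\mathcal X$ into at most $k$ parts, choose one whose parts are all $g'$-connected for the largest possible $g'$. Cut all pairs that join different parts. This rule uses no labels. The partition into classes is a candidate, so $g'\ge g$.

The components of the new graph are the parts. By Lemma B.1, their indicators are linear in any minimizer. Consider the probe that predicts the heaviest label in each part, and let $S$ be the set it misclassifies. Let $U$ be a part, with label proportions $\nu_c$. Then
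$$\min_v\sum_{x\in U}w_x|Y(x)-v|^2=w(U)\Big(1-\sum_c\nu_c^2\Big)\ge w(U)\big(1-\max_c\nu_c\big)=w(S\cap U).$$
Every cross-class pair within $U$ meets $S$. Hence
$$g\,w(S\cap U)\le Q_U(Y)\le2\sum_{x\in S\cap U}w_x\ell(x).$$
Summing over the parts and using (1) gives $g\,w(S)\le2\int_0^{w(S)}q$. If $w(S)\ge\varepsilon$, then $D(\varepsilon)\ge D(w(S))\ge g/2$, contrary to the hypothesis.

(b) Choose an even $M>k$ with $(M+1)^{k+1}e^{-M/8}\le1/25$. Take the graph of Lemma B.4, and form the disjoint union $\mathcal G_1$ from the proof of Lemma B.3. In each copy, draw $\eta$ uniformly among the balanced sign vectors. The unlabeled graph does not depend on these draws, and it is an augmentation graph by Lemma B.2. By Lemma B.4, every outcome has the required properties.

Fix $f$ and one copy. If a probe classifies a satellite correctly, then the comparison between the scores of that copy's two classes is also correct there. This comparison is given by a homogeneous halfspace in $\mathbb R^k$. By Sauer's lemma, such halfspaces produce at most $(M+1)^k$ sign patterns on $f(s_1),\dots,f(s_M)$.

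By Hoeffding's inequality, at most $2^Me^{-M/8}$ sign vectors lie within Hamming distance $M/4$ of a given pattern. There are at least $2^M/(M+1)$ balanced vectors. So, with probability at least $24/25$, every probe misclassifies more than a quarter of the satellites of this copy.

The satellites carry an $\varepsilon/4$ fraction of each copy, and the copies have total mass at least $2/3$. Summing over the copies gives
$$\mathbb E_y\,\mathcal E(f)\ge\frac{24}{25}\cdot\frac14\cdot\frac\varepsilon4\cdot\frac23=\frac\varepsilon{25}.\qquad∎$$
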